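# When Joint Estimation and Classification of Vector Sensors Is Consistent: Ranked Precisions, Three Classes and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of N sensors measures a common vector in ℝ^d. Each sensor has centred Gaussian noise whose covariance, one of K known matrices, is selected by a hidden class. Fagnani, Fosson and Ravazzi maximize the likelihood jointly over the parameter and the classes with an Input Driven Consensus Algorithm (IDCA). They proved consistency for d = 1, K = 2, and proposed the vector and multi-class extension. We show that the joint maximum likelihood (ML) estimator is consistent for all covariances and priors if and only if d = 1 or K ≤ 2. With enough classes, it can misclassify almost every sensor of a correctly specified planar model whose Bayes error is almost zero. If the precision matrices are totally ordered, ML and IDCA are consistent for every d and K, even with wrong priors. If the precisions are only required to lie within ε of the identity, the worst case has a sharp transition: letting first N and then d and K grow, consistency is lost at ε²d(1 − K^{−2/d}) = π/2. We also find the limiting worst-case bias. With soft decisions and the true priors, IDCA is consistent for ε ≤ 1/2 and all d and K.

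## I. INTRODUCTION

Sensors of unknown quality face two coupled tasks. A good estimate of the measured quantity needs the quality of each sensor, and this quality can only be judged against a good estimate. In [1], both tasks are carried out in one distributed iteration: each node chooses its most likely class and feeds a correspondingly weighted measurement to two consensus filters. For a scalar parameter and two classes, the iteration reaches a local maximum of the joint likelihood [1], and all local maxima approach the true value as the network grows [2].

The extension to vector parameters is presented in [1] as an advantage of the method, and several classes with unknown priors are proposed as a further variant. The recursions extend at once. Moreover, since the noise is symmetric, the estimating equation remains exactly unbiased. One therefore expects consistency to extend as well.

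We show that it does not. The true parameter can become a saddle point of the limiting likelihood, and hard decisions then turn a consistent initial estimate into an inconsistent one. We identify the structure that prevents this and the amount of anisotropy that causes it.

### A. Relation to prior literature

*1) Distributed estimation and classification:* The closest result is [2, Theorem 4.2 and Proposition 4.4], which gives consistency and the limiting classification error for d = 1, K = 2. A scalar model with additive faults is treated in [3].

*2) Joint likelihoods:* Maximizing over one nuisance parameter per observation can destroy consistency [4]. In particular, the classification likelihood, on which Hard-EM is based [5], gives biased estimates of class-specific parameters [6]. There the true value generally fails to solve the limiting equations, whereas here it always solves them. Our failure is closer to that of Freedman and Diaconis [7], who made scalar M-estimators inconsistent with symmetric multimodal noise. In our examples the model is correctly specified and all its components have the same centre. Unimodality is a standard route to uniqueness for M-functionals; see [8].

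*3) EM and hard assignments:* Population EM behaves well for two balanced Gaussians with unknown means [9] and has bad local maxima for three [10]. Those maxima are obstacles to computation, while in Theorems 3 and 4 the global maximum is wrong. Assigning noise to the best of many templates creates a bias governed by Gaussian maxima [11], and the same quantity drives our threshold. The failure of k-means in [12] is a finite-sample effect in high dimension; ours persists with infinitely many sensors.

### B. Contribution and outline of the paper

Section II states the problem and Section III the results. Theorem 2 shows that a ranking of the precisions is what makes the scalar theory work. Theorem 3 shows failure from d = 2, K = 3 onwards. Theorem 4 gives the sharp threshold and the worst-case bias, and Theorem 5 treats soft decisions. Section IV lists the models behind the negative results, and Section V concludes. All proofs are in the Appendix.

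## II. PROBLEM STATEMENT

### A. The model

Node i ∈ {1,…,N} observes

$$y_i=\theta^\star+A_{T_i^\star}^{-1/2}n_i\in\mathbb R^d .$$

The noises n_i ∼ N(0,I) and the classes T_i^⋆ are all independent, and ℙ(T_i^⋆ = k) = p_k > 0. The precision matrices A_1,…,A_K are known, distinct and positive definite. We write φ_k for the density of N(0,A_k^{-1}). A model

- is *ranked* if A_1 ⪰ ⋯ ⪰ A_K after renumbering;
- is *blockwise ranked* if, after an invertible linear change of coordinates, the A_k are block diagonal and are totally ordered on each block, in an order that may depend on the block;
- has *tolerance* ε ∈ (0,1) if (1−ε)I ⪯ A_k ⪯ (1+ε)I for all k.

Scalar models are ranked. Two-class models are blockwise ranked, because two positive definite forms can be diagonalized simultaneously.

### B. ML-estimator

Fix weights w_k > 0, which act as nominal priors. Unless otherwise stated, w = p. Put

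$$\ell_k(x)=-\ln(w_k\varphi_k(x))=\tfrac12x^{T}A_kx+c_k ,$$

and let κ(x) be the smallest k minimizing ℓ_k(x). As in [1], the *ML-estimator* (θ̂^ML, T̂^ML) minimizes Σ_i ℓ_{T_i}(y_i − θ) over θ and T.

We consider two decision rules, each with a loss ρ and a matrix weight Q:

$$\begin{aligned}\text{hard:}\quad&\rho=\min_k\ell_k,&&Q(x)=A_{\kappa(x)};\\ \text{soft:}\quad&\rho=-\ln\sum_ke^{-\ell_k},&&Q(x)=\sum_ke^{\rho(x)-\ell_k(x)}A_k.\end{aligned}$$

In both cases ρ and Q are even, and ∇ρ(x) = Q(x)x almost everywhere. Define

$$R_N(\theta)=\frac1N\sum_i\rho(y_i-\theta),\qquad R(\theta)=\mathbb E\,R_N(\theta).$$

Then θ̂^ML minimizes the hard R_N, and T̂_i^ML = κ(y_i − θ̂^ML). The risk R is smooth and symmetric about θ^⋆, so ∇R(θ^⋆) = 0.

### C. Performance metrics

The relative classification error is P_N(T̂) = N^{-1}𝔼 d_H(T̂,T^⋆), where d_H is the Hamming distance. It is at least the Bayes error q, attained by κ(y_i − θ^⋆) with w = p.

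Consistency means convergence to θ^⋆ in probability as N → ∞, with the model fixed. Constants in O_ℙ(·) may depend on the model.

### D. Hard-EM and IDCA

Hard-EM starts from the sample mean and iterates, with the hard rule,

$$\hat\theta^{(t+1)}=\Big[\sum_iQ(y_i-\hat\theta^{(t)})\Big]^{-1}\sum_iQ(y_i-\hat\theta^{(t)})\,y_i. \tag{1}$$

A step that changes θ̂ strictly decreases R_N. There are finitely many labelings, so the iteration stops at a fixed point. Under either rule, every minimizer of R_N is a fixed point of (1).

For IDCA, let P be any primitive doubly stochastic matrix adapted to the communication graph. Let γ^{(t)} ∈ (0,1) satisfy γ^{(t)} → 0 and Σ_t γ^{(t)} = ∞. From μ_i^{(0)} = 0, ν_i^{(0)} = 0 and Q_i^{(0)} = A_1, node i computes

$$\begin{aligned}\mu_i^{(t+1)}&=(1-\gamma^{(t)})\sum_jP_{ij}\mu_j^{(t)}+\gamma^{(t)}Q_i^{(t)}y_i,\\ \nu_i^{(t+1)}&=(1-\gamma^{(t)})\sum_jP_{ij}\nu_j^{(t)}+\gamma^{(t)}Q_i^{(t)}.\end{aligned}\tag{2}$$

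For t ≥ 1 it sets

$$\hat\theta_i^{(t)}=[\nu_i^{(t)}]^{-1}\mu_i^{(t)},\qquad Q_i^{(t)}=Q(y_i-\hat\theta_i^{(t)}),\qquad \hat T_i^{(t)}=\kappa(y_i-\hat\theta_i^{(t)}).$$

For d = 1, K = 2 and the hard rule, this is the algorithm of [1]. Its classification error is measured by N^{-1}𝔼 lim sup_t d_H(T̂^{(t)},T^⋆).

If p is unknown, the nodes run (2) with any fixed weights. From t = 1 they also run a third filter z_i of the same form, with input (φ_k(y_i − θ̂_i^{(t)}))_{k≤K}. The Gram matrix Γ_{kl} = ∫φ_kφ_l is invertible, since distinct Gaussian densities are linearly independent. Node i reports a class maximizing (Γ^{-1}z_i)_k φ_k(y_i − θ̂_i^{(t)}).

## III. CONSISTENCY AND PERFORMANCE

Call R *regular* if, for some c > 0,

$$\langle\theta-\theta^\star,\nabla R(\theta)\rangle\ge c\,|\theta-\theta^\star|^2\qquad\text{for all }\theta. \tag{3}$$

**Proposition 1:** Fix a model, weights and a rule for which R is regular. There are random variables ξ_N = O_ℙ(N^{-1/2}), depending only on the observations, such that:

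1) every fixed point of (1) is within ξ_N of θ^⋆;
2) for all P and γ as above, lim sup_t max_i |θ̂_i^{(t)} − θ^⋆| ≤ ξ_N.

If w = p, the corresponding classification errors tend to q. For arbitrary weights, the error of IDCA with the third filter tends to q.

### A. Ranked sensors

**Theorem 2:** Let d and K be arbitrary.

1) If the model is blockwise ranked, R is regular for both rules and all weights.
2) Let R_Σ be the hard risk when the observations are instead drawn from N(θ^⋆,Σ). Then θ^⋆ minimizes R_Σ for all weights and all Σ ≻ 0 if and only if A_1,…,A_K are ranked.

With Proposition 1, part 1) provides the vector, multi-class, unknown-prior extension proposed in [1], for blockwise ranked sensors. Part 2) shows that ranking is exactly what is needed when neither the priors nor the noise covariance can be trusted.

### B. Three classes

**Theorem 3:** Let w = p.

1) For every d ≥ 2 and K ≥ 3, there is a model in which θ̂^ML is inconsistent and lim inf_N P_N(T̂^ML) > q.
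2) For every η > 0, there is a model with d = 2 and finitely many classes in which q ≤ η and lim inf_N P_N(T̂^ML) ≥ 1 − η.

Hence ML is consistent for all models with given d and K **if and only if d = 1 or K ≤ 2**. The same condition decides whether the lower bound q of [1, Theorem 1] is always attained by ML.

### C. The sharp threshold

Let ε_c(d,K) be the supremum of those ε for which ML is consistent in every d-dimensional model with at most K classes and tolerance ε. Define

$$W(d,K)=\sqrt{d\,(1-K^{-2/d})}.$$

For λ ≥ 0, let b(λ) be the largest solution of

$$b=\lambda\,\mathrm{erf}(b/\sqrt2).$$

By concavity, b(λ) > 0 exactly when λ > √(π/2).

**Theorem 4:**

1) In a model with tolerance ε, the hard risk is regular for all weights provided that
$$\varepsilon\,W(d,2K)<\sqrt{\pi/2}\;(1-\varepsilon)^{3/2}(1+\varepsilon)^{-1/2}.$$

2) Let d, K → ∞ at arbitrary relative speed, with εW(d,K) → λ < ∞. Fix δ > 0. For all sufficiently large d and K, the following hold with probability tending to one as N → ∞.

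   a) In any given model with at most K classes and tolerance ε, |θ̂^ML − θ^⋆| ≤ b(λ) + δ.

   b) If λ > √(π/2), then in one such model, with equal priors, both θ̂^ML and the output of Hard-EM are at distance at least b(λ) − δ from θ^⋆.

Consequently,

$$\varepsilon_c(d,K)\sim\sqrt{\frac{\pi}{2d\,(1-K^{-2/d})}}\qquad\text{as }\min(d,K)\to\infty .$$

The critical tolerance is asymptotic to √(π/(4 ln K)) when ln K ≪ d, and to √(π/(2d)) when ln K ≫ d. Since b(λ) → ∞ with λ, any fixed tolerance allows an arbitrarily large bias once d and K are large. In case b), Hard-EM starts within O_ℙ(N^{-1/2}) of θ^⋆ and moves away from it.

### D. Soft decisions

**Theorem 5:** Use the soft rule with w = p.

1) If the model has tolerance ε ≤ 1/2, then R is regular, with c = 1 − √3/2, for every d and K.
2) Without a bound on the tolerance, R can have a local minimum other than θ^⋆, already for d = 2 and K = 3.

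Thus soft inputs in (2) restore consistency in the models of Theorem 4, part 2b), with messages of the same size.

## IV. EXAMPLES

We specify classes by their quadratic forms x^T A_k x. In this section and in the Appendix, θ^⋆ = 0.

*Example 1 (few classes).* Let d = 2, let η be small, and let τ_3,…,τ_K be small distinct positive numbers. The forms are

- class 1: (η⁴ + η)x_1² + (1 − η)x_2²;
- class 2: η⁴x_1² + x_2²;
- class k ≥ 3: η⁴x_1² + x_2² + (x_1 − x_2)²/τ_k².

The priors are p_k = Z_k/Z, where Z_k = (det A_k)^{-1/2} and Z = Σ_k Z_k. The classes k ≥ 3 lie along the decision boundary between classes 1 and 2. A shift of θ moves them off that boundary and raises the likelihood.

*Example 2 (almost all labels wrong).* Let d = 2, η < 1/4, σ ≤ 1/20, Λ large and M = ⌈exp(Λ²)⌉. Take distinct σ_1,…,σ_M ∈ [σ/2,σ].

| Class | Form | Prior |
|---|---|---|
| working | x_1²/σ² + Λ²x_2² | 1 − 4η |
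| faulty | x_1² + Λ²x_2² | η |
| two oblique classes | Λ(x_1 ± x_2)² + x_2² | η/2 each |
| M minor classes | x_1²/σ_j² + x_2² | 2η/M each |

*Example 3 (weak cross-talk).* Take unit vectors u_1,…,u_m orthogonal to the first coordinate vector e_1, with m = ⌊K/2⌋ and all ±u_j distinct. There are 2m equally likely classes, with precisions

$$I\pm\varepsilon\,(e_1u_j^T+u_je_1^T).$$

This model has tolerance ε.

*Example 4 (a trap for soft decisions).* Take the two oblique classes of Example 2, with prior η each, and the form Λ²x_1² + x_2², with prior 1 − 2η.

## V. CONCLUDING REMARKS

Symmetry of the noise does not suffice for consistent joint estimation and classification. The scalar model also has ranked precisions, and this property gives consistency in any dimension. Without it, three classes can defeat ML, and the admissible anisotropy vanishes as d and K grow.

Our negative results for hard decisions concern ML and Hard-EM. We have not determined which point hard IDCA selects above the threshold on a general graph. Proposition 1 bounds the limit points of vector IDCA, but does not assert that its labels stabilize. The constant 1/2 in Theorem 5 is not optimal.

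## APPENDIX

All the estimators commute with translations, so we take θ^⋆ = 0. We write (Y,T) for a generic observation and its class, and n for a standard Gaussian vector. Subscripts on Y and n now denote coordinates. Fix a_−, a_+ > 0 with a_−I ⪯ A_k ⪯ a_+I for all k. By symmetry,

$$\nabla R(\theta)=\mathbb E[Q(Y-\theta)(\theta-Y)]=\mathbb E[Q(\theta+Y)(\theta+Y)]. \tag{4}$$

### A. Proof of Proposition 1

*1) Uniform approximation:* This step does not use regularity. Let B be the closed ball about 0 of radius (a_+/a_−)(1 + 𝔼|Y|). By (4), it contains all stationary points of R.

We work on the event N^{-1}Σ|y_i| ≤ 1 + 𝔼|Y|, whose probability tends to one. On this event, B contains every vector (ΣQ_i)^{-1}ΣQ_iy_i with a_−I ⪯ Q_i ⪯ a_+I. Put

$$g_N(\theta)=\frac1N\sum_iQ(y_i-\theta)(\theta-y_i),\qquad \zeta_N=N^{-1/2}+\sup|g_N(\theta)-\nabla R(\theta)|.$$

The supremum is over θ ∈ B and, for the hard rule, over all ways of breaking ties at each sensor.

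We claim that ζ_N = O_ℙ(N^{-1/2}). We use two standard criteria [14, Sections 2.5–2.7]. A suitably measurable VC-subgraph class with square-integrable envelope is Donsker. So is a class of square-integrable functions that is Lipschitz in a bounded Euclidean parameter, with square-integrable Lipschitz constant.

The second criterion covers the soft rule. For the hard rule, the translated decision regions and tie sets are Boolean combinations of a bounded number of quadratic inequalities, so they form VC classes. Apply the first criterion to their indicators multiplied by 1, by a coordinate of y, or by |y|. Tie sets have probability zero because the A_k are distinct, so tie-breaking changes g_N by O_ℙ(N^{-1/2}), uniformly in θ. This proves the claim.

Integrating along a segment gives

$$|R_N(\theta)-R_N(0)-R(\theta)+R(0)|\le\zeta_N|\theta|,\qquad\theta\in B. \tag{5}$$

In particular, in every model,

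$$\operatorname{dist}(\hat\theta^{ML},\operatorname{argmin}R)\to0\quad\text{in probability}. \tag{6}$$

*2) Fixed points:* A fixed point lies in B and has g_N(θ) = 0. Hence |∇R(θ)| ≤ ζ_N, and (3) gives |θ| ≤ ζ_N/c.

*3) IDCA:* Fix the observations, and let bars on μ and ν denote network averages. We first argue as in [1, Lemma 3]. The inputs of (2) are bounded, and P^t converges geometrically to the averaging matrix. Thus the deviation of each message from its average is at most CΣ_{s<t}β^{t−s}γ^{(s)} for some β < 1, and it tends to zero.

Since Σγ^{(t)} = ∞, eventually (a_−/2)I ⪯ ν̄^{(t)} ⪯ a_+I. The vector ϑ_t = [ν̄^{(t)}]^{-1}μ̄^{(t)} lies in B, and θ̂_i^{(t)} − ϑ_t → 0 for every i. Averaging (2) gives

$$\vartheta_{t+1}=\vartheta_t-\gamma^{(t)}[\bar\nu^{(t+1)}]^{-1}g_t,\qquad g_t=\frac1N\sum_iQ_i^{(t)}(\vartheta_t-y_i).$$

Every subsequence has a further subsequence along which ϑ_t converges to some θ and all Q_i^{(t)} converge. Their limits equal Q(y_i − θ), up to tie-breaking. Therefore |g_t − ∇R(ϑ_t)| ≤ 2ζ_N for large t.

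Let r_N = 8a_+ζ_N/(ca_−). If t is large and |ϑ_t| ≥ r_N, then |∇R(ϑ_t)| ≥ cr_N, and

$$\langle\nabla R(\vartheta_t),[\bar\nu^{(t+1)}]^{-1}g_t\rangle\ge|\nabla R(\vartheta_t)|\Big(\frac{|\nabla R(\vartheta_t)|}{a_+}-\frac{4\zeta_N}{a_-}\Big)\ge\frac{c^2r_N^2}{2a_+}.$$

The Taylor remainder is O((γ^{(t)})²), so each such step eventually lowers R by a fixed multiple of γ^{(t)}. Hence ϑ_t enters the ball of radius r_N infinitely often. The steps tend to zero, so lim sup R(ϑ_t) ≤ max_{|θ|≤r_N} R(θ).

On B we have c|θ|²/2 ≤ R(θ) − R(0) ≤ C|θ|². Thus lim sup |ϑ_t| ≤ C′ζ_N, with C′ independent of P and γ. Take ξ_N = max(C′,1/c)ζ_N, and ξ_N = ∞ outside the event of step 1.

*4) Labels:* The φ_k are bounded and Lipschitz. So all limit points of z_i are within Cξ_N of N^{-1}Σ_j(φ_k(y_j))_k, which tends to Γp in probability. In each case of the proposition, the reported labels therefore eventually use parameters within o_ℙ(1) of (0,p).

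Let S_δ be the set of observations whose Bayes label can be changed by perturbing (0,p) by at most δ. As δ ↓ 0, these sets decrease to a subset of the tie set, so ℙ(Y ∈ S_δ) → 0. The classification error is at most q + ℙ(Y ∈ S_δ) + o(1) for each δ, and so tends to q. ∎

### B. Proof of Theorem 2

We use Anderson's theorem [13] in the following form. If X is centred Gaussian and h ≥ 0 is even with convex superlevel sets, then s ↦ 𝔼h(X − sθ) is nonincreasing on [0,∞). The sublevel sets of ρ need not be convex, so we first decompose ρ.

**Lemma 6:** Suppose that A_1 ⪰ ⋯ ⪰ A_K, with repetitions allowed and arbitrary constants c_k. For either rule,

$$\rho=\ell_K-\sum_{k<K}h_k,$$

where each h_k is nonnegative and even and has convex superlevel sets.

*Proof:* Let ρ_k be the loss formed from the classes k,…,K, and let h_k = ρ_{k+1} − ρ_k. The sum telescopes. Moreover h_k = Ψ(ρ_{k+1} − ℓ_k), where Ψ(u) = u_+ for the hard rule and Ψ(u) = ln(1 + e^u) for the soft rule. The argument of Ψ is, respectively,

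$$\min_{l>k}(\ell_l-\ell_k)\qquad\text{or}\qquad-\ln\sum_{l>k}e^{\ell_k-\ell_l}.$$

Both are even and concave, because ℓ_k − ℓ_l is convex for l > k. Finally, Ψ is nonnegative and nondecreasing. ∎

*1) Sufficiency:* Consider a ranked model. By Lemma 6 and Anderson's theorem, R(θ) − θ^TA_Kθ/2 is nondecreasing along rays from 0. This holds under every centred Gaussian noise, and hence under mixtures of them. Thus ⟨θ,∇R(θ)⟩ ≥ θ^TA_Kθ, and the same holds for R_Σ.

Now let the model be blockwise ranked. Regularity is invariant under invertible linear changes of coordinates, so assume that the A_k are block diagonal. Fix a block j, and condition on T and on the other blocks of Y. The j-th block of Y is still centred Gaussian. The other blocks of Y − θ only change the constants c_k. The preceding argument therefore gives

$$\langle\theta_{[j]},\nabla_{[j]}R(\theta)\rangle\ge a_-|\theta_{[j]}|^2.$$

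Summing over j proves (3).

*2) Necessity:* Suppose that A_1 and A_2 are incomparable. Then D = A_1 − A_2 has eigenvalues of both signs, so some u satisfies u^TDu = 0 and Du ≠ 0.

Consider first the limiting case c_1 = c_2 = 0, c_k = +∞ for k ≥ 3, and Y = n_1u. Here 4ρ(x) = x^T(A_1 + A_2)x − |x^TDx|. For θ = sDu and small s > 0,

$$\mathbb E\rho(Y-\theta)-\mathbb E\rho(Y)=-\tfrac s2\,|Du|^2\,\mathbb E|n_1|+O(s^2)<0.$$

By dominated convergence, the strict inequality persists for large finite c_k and for Σ = uu^T + δI with small δ > 0. ∎

### C. Proof of Theorem 3

*1) Few classes:* In Example 1 all c_k are equal, and ℓ_k ≥ ℓ_2 for k ≥ 3. Hence

$$\rho=\ell_2-\tfrac\eta2h,\qquad h(x)=(x_2^2-x_1^2)_+ .$$

With Δ_k = 𝔼[h(Y − e_1) − h(Y) | T = k], we obtain

$$\frac{2Z}{\eta}\,[R(0)-R(e_1)]=-Z\eta^3+\sum_kZ_k\Delta_k. \tag{7}$$

Let η → 0 with the τ_k fixed. Then Z = O(η^{-2}), so Zη³ → 0.

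For k = 1, 2, let α ≤ 2η be the first diagonal entry of A_k. A change of variables and the symmetry in x_1 give

$$Z_k\Delta_k=\frac1{2\pi}\int h(x)\,e^{-x^TA_kx/2}\big[e^{-\alpha/2}\cosh(\alpha x_1)-1\big]dx\ge-C\eta .$$

Indeed, the bracket is at least −α/2, and ∫h dx_1 = 4|x_2|³/3.

For k ≥ 3, we have Z_k → τ_k and Δ_k → Δ(τ_k), where

$$\Delta(\tau)=\mathbb E\big[h(n_2+\tau n_1-1,\,n_2)-h(n_2+\tau n_1,\,n_2)\big].$$

As τ → 0, Δ(τ) → 𝔼(2n_2 − 1)_+ > 0. Choose the τ_k small and then η small. The right side of (7) is then positive, so 0 ∉ argmin R. By (6), θ̂^ML is inconsistent.

The function θ ↦ ℙ(κ(Y − θ) ≠ T) is continuous. It exceeds q for θ ≠ 0: the Bayes rule is almost everywhere unique, and the cone {κ = 1} = {|x_1| ≤ |x_2|} differs from each of its nontrivial translates on a set of positive measure. Its minimum over the compact set argmin R therefore exceeds q. Now (6) and the uniform law of large numbers for VC classes give lim inf P_N > q.

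For d > 2, append independent standard Gaussian coordinates to every class. Up to a constant, this adds |θ′|²/2 to R, where θ′ collects the new coordinates. Both conclusions are unchanged.

*2) Almost all labels wrong:* In Example 2, fix η and σ and let Λ → ∞. The first four classes have c_k = O(ln Λ), and the minor classes have c_k ≥ Λ² − O(1). Therefore

$$\rho(x)\ge\Lambda\min\{\tfrac12(|x_2|-|x_1|)_+^2,\ \Lambda\}-O(\ln\Lambda).$$

Suppose that |θ_1| ≤ 1/20. For a minor class, |Y_1 − θ_1| ≤ U := (1 + |n_1|)/20. Also, |Y_2 − θ_2| is independent of U and stochastically larger than |n_2|. Moreover,

$$\mathbb E(|n_2|-U)_+^2\ge1-2\,\mathbb E|n_2|\,\mathbb EU>0.85.$$

The minor classes have total prior 2η. Hence, uniformly on the strip |θ_1| ≤ 1/20,

$$R(\theta)\ge(0.85-o(1))\,\eta\Lambda .$$

Next take θ° = (1/2,0), and bound R(θ°) from above by choosing labels.

- Label working and faulty sensors as faulty. Their expected loss is O(ln Λ).
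- Give oblique sensors their true label. Their expected loss is Λ/8 + O(ln Λ).
- Give minor sensors the better oblique label. Up to O(ln Λ), their expected loss is
$$\tfrac\Lambda2\,\mathbb E(|\sigma_jn_1-\tfrac12|-|n_2|)^2\le\tfrac\Lambda2\big(\tfrac54+\sigma^2-\sqrt{2/\pi}\big)\le0.23\,\Lambda .$$

Thus R(θ°) ≤ (0.585 + o(1))ηΛ. For large Λ, all minimizers of R lie outside the strip. By (6), so does θ̂^ML with probability tending to one.

Comparing the working and faulty losses shows that the label "working" requires

$$|Y_1-\theta_1|\le\delta_\sigma:=\Big[\frac{2\ln(1/(\eta\sigma))}{\sigma^{-2}-1}\Big]^{1/2}.$$

For θ outside the strip, this forces |Y_1| ≥ 1/20 − δ_σ. Since δ_σ → 0 with σ, we can choose σ, before Λ, so that this event has probability at most η for a working sensor. Then lim inf P_N ≥ (1 − 4η)(1 − η) ≥ 1 − 5η.

Declaring every sensor working shows that q ≤ 4η. Replacing η by η/5 completes the proof. ∎

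### D. Proof of Theorem 4

*1) Gaussian maxima:* The next lemma is a form of Shannon's rate-distortion theorem for Gaussian sources [15, Ch. 10]. We prove it because we need it for all relative sizes of d and K.

**Lemma 7:** If v_1,…,v_K ∈ ℝ^d have norm at most 1, then 𝔼 max_k ⟨v_k,n⟩ ≤ W(d,K). As min(d,K) → ∞, there are unit vectors, with all ±v_k distinct, such that 𝔼 max_k |⟨v_k,n⟩| ≥ (1 − o(1))W(d,K).

*Proof:* Let m be the expected maximum, and let n̂ be m times a maximizing vector. Then 𝔼|n − n̂|² ≤ d − m². The Gaussian law has maximal entropy for a given second moment, so

$$\ln K\ge I(n;\hat n)\ge\frac d2\ln\frac d{d-m^2}.$$

This is the first claim.

For the second, draw the v_k independently and uniformly from the sphere. Put s = W/√d, so that (1 − s²)^{d/2} = 1/K. The projection V of v_k on a fixed direction has density C_d(1 − v²)^{(d−3)/2}, with C_d ≥ c√d. Fix δ ∈ (0,1/2). Using 1 − ax ≥ (1 − x)^a for a, x ∈ [0,1], we get

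$$\mathbb P\big(V\ge(1-2\delta)s\big)\ge c\sqrt d\,\delta s\,\big(1-(1-\delta)^2s^2\big)^{d/2}\ge c\,\delta\,W K^{-(1-\delta)^2}.$$

Multiplied by K, the right side tends to infinity. So, conditionally on n, the maximum is at least (1 − 2δ)s|n| with a probability that tends to one and does not depend on n. Since 𝔼|n| ∼ √d and δ is arbitrary, some realization of the vectors has the required property. ∎

The function W² is nondecreasing in d and in ln K, and homogeneous of degree one in this pair. Hence, as min(d,K) → ∞,

$$W(d-1,\lfloor K/2\rfloor)\sim W(d,2K)\sim W(d,K)\to\infty. \tag{8}$$

In particular, ε → 0 in part 2) of the theorem.

*2) A bound for all models:*

**Lemma 8:** In a model with tolerance ε, for all weights, all unit vectors e and all r > 0, the hard risk satisfies

$$\langle e,\nabla R(re)\rangle\ge(1-\varepsilon)r-\frac{\varepsilon W(d,2K)}{\sqrt{1-\varepsilon}}\;\mathrm{erf}\Big(r\sqrt{\tfrac{1+\varepsilon}2}\Big).$$

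*Proof:* Put v_k = (A_k − I)e and h(x) = ⟨v_{κ(x)},x⟩. Then |v_k| ≤ ε and h is odd. By (4), the left side equals r + 𝔼h(re + Y).

Condition on the true class. Let A be its precision, and put α = e^TAe ≤ 1 + ε. Write

$$Y=Y'+\xi e/\sqrt\alpha,\qquad \xi=e^TAY/\sqrt\alpha .$$

Then ξ is standard normal and independent of the centred Gaussian vector Y′, whose covariance is at most I/(1 − ε). The function ψ(s) = 𝔼h(Y′ + se/√α) is odd. Lemma 7, applied with the 2K vectors ±v_k, gives

$$|\psi(s)|\le\frac{\varepsilon W(d,2K)}{\sqrt{1-\varepsilon}}+\frac{\varepsilon|s|}{\sqrt\alpha}.$$

Let τ = r√α, and let φ be the standard normal density. Since ψ is odd,

$$\mathbb Eh(re+Y)=\int_0^\infty\psi(s)\,[\varphi(s-\tau)-\varphi(s+\tau)]\,ds .$$

The bracket is nonnegative on (0,∞). Its integral is erf(τ/√2), and its first moment is τ. Inserting the bound on ψ proves the lemma. ∎

Since erf(x/√2) ≤ x√(2/π), part 1) follows.

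Under the hypotheses of part 2), Lemma 8 and (8) show that the norm r of any stationary point satisfies

$$r\le(\lambda+o(1))\,\mathrm{erf}\big((1+o(1))\,r/\sqrt2\big).$$

Hence r ≤ b(λ) + o(1), uniformly over the models. With (6), this proves part 2a).

*3) The extremal model:* Let λ > √(π/2), and use Example 3. By Lemma 7 and (8), the u_j can be chosen so that G(x) = max_j |⟨u_j,x⟩| satisfies ε𝔼G(n) → λ. All precisions have determinant 1 − ε². So, up to an additive constant,

$$\rho(x)=\tfrac12|x|^2-\varepsilon|x_1|G(x)=\tfrac12|x|^2-\lambda|x_1|-F(x),$$

where F(x) = |x_1|(εG(x) − λ).

Write Y = A_T^{-1/2}n. The matrix A_T^{-1/2} − I has rank two and norm O(ε), so |Y − n| is bounded in L⁴, uniformly in d and K. Since G is 1-Lipschitz, Gaussian concentration [16, Theorem 5.6] bounds G(n) − 𝔼G(n) in L⁴ by an absolute constant. Thus εG(Y + θ) → λ in L⁴ and F(Y + θ) → 0 in L², uniformly on balls of fixed radius.

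The first two derivatives of 𝔼F(Y + θ) in a unit direction v are

$$\mathbb E[F(Y+\theta)\,v^TA_TY],\qquad\mathbb E\big[F(Y+\theta)\big((v^TA_TY)^2-v^TA_Tv\big)\big].$$

By Cauchy–Schwarz, they also tend to zero, uniformly in v. Finally, Y_1 ∼ N(0,1/(1 − ε²)) in every class.

It follows that, on balls of fixed radius and up to an additive constant, R differs by o(1) from

$$R_\infty(\theta)=\tfrac12|\theta|^2-\lambda\,\mathbb E|n_1+\theta_1|.$$

The same holds for the gradients, and for the Hessians in operator norm.

Now ∇R_∞(θ) = θ − λ erf(θ_1/√2)e_1. Its zeros are the two minimizers ±b(λ)e_1 and the origin. The Hessian at the origin is I − λ√(2/π)e_1e_1^T, which is nonsingular and has one negative eigenvalue. By step 2, the stationary points of R lie in a ball of fixed radius. Hence, for large d and K:

- |∇R(θ)| ≥ c|θ| in a fixed neighbourhood of 0;
- all other stationary points of R are within δ/2 of ±b(λ)e_1;
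- 0 does not minimize R.

With (6), this proves part 2b) for θ̂^ML.

*4) Hard-EM leaves the true value:* Fix such a model and let N → ∞. Fixed points of (1) satisfy |∇R| ≤ ζ_N. So, with probability tending to one, each of them either is within δ of ±b(λ)e_1 or has norm at most Cζ_N. By (5), those of the second kind satisfy

$$R_N(\theta)-R_N(0)\ge-C'\zeta_N^2. \tag{9}$$

Hard-EM never increases R_N. It therefore suffices to find an iterate that violates (9).

Let H = ∇²R(0), Ā = 𝔼Q(Y) and J = I − Ā^{-1}H. The matrix J is self-adjoint for the inner product defined by Ā, and is close to λ√(2/π)e_1e_1^T. It has one eigenvalue ω > 1, with eigenvector v, and all its other eigenvalues have modulus below 1. Note that Hv = (1 − ω)Āv, so v^THv < 0.

Let (X_0,S) be the joint Gaussian limit of N^{-1/2}Σ_i(y_i, Q(y_i)y_i). The Donsker property in Appendix A, together with L²-continuity in θ, gives for θ = O_ℙ(N^{-1/2})

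$$g_N(\theta)=g_N(0)+H\theta+o_{\mathbb P}(N^{-1/2}),\qquad\frac1N\sum_iQ(y_i-\theta)=\bar A+o_{\mathbb P}(1).$$

By induction in (1), for each fixed t, the vector x_t = √N θ̂^{(t)} converges in law to

$$X_t=H^{-1}S+J^t(X_0-H^{-1}S).$$

As t → ∞, ω^{-t}X_t → χv almost surely, where χ is a nonzero multiple of v^TĀX_0 + v^TS/(ω − 1). The latter variable is Gaussian, with the same variance as

$$v^T\big[\bar A+Q(Y)/(\omega-1)\big]Y .$$

The matrix in brackets takes finitely many values, all positive definite. So this variance is positive, and χ ≠ 0 almost surely. Consequently, for every L,

$$\tfrac12X_t^THX_t+L|X_t|\to-\infty\quad\text{almost surely}. \tag{10}$$

On the other hand, (5) gives, for fixed t,

$$N\,[R_N(\hat\theta^{(t)})-R_N(0)]\le\tfrac12x_t^THx_t+\sqrt N\zeta_N|x_t|+o_{\mathbb P}(1).$$

Given η > 0, choose L so that √N ζ_N ≤ L with probability at least 1 − η for large N. Then choose t so that the expression in (10) is below −C′L² − 1 with probability at least 1 − η. The iterate θ̂^{(t)} violates (9) with probability at least 1 − 2η − o(1). Since η is arbitrary, part 2b) follows.

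The asymptotics of ε_c follow from part 1), Proposition 1, (8) and part 2b). ∎

### E. Proof of Theorem 5

*1) Regularity:* Let θ = re with |e| = 1. Put v_k = (A_k − I)e and h(x) = e^T(Q(x) − I)x. By (4), ⟨e,∇R(θ)⟩ = r + 𝔼h(Y + θ).

Since w = p, the soft weights are the true posterior probabilities, and h(Y) = 𝔼[⟨v_T,Y⟩ | Y]. Thus 𝔼h(Y) = 0, and Jensen's inequality gives

$$\mathbb Ee^{sh(Y)}\le\exp\Big(\frac{s^2\varepsilon^2}{2(1-\varepsilon)}\Big)\qquad\text{for all }s\in\mathbb R .$$

By convexity, the relative entropy D of the law of Y + θ with respect to that of Y is at most Σ_k p_kθ^TA_kθ/2 ≤ (1 + ε)r²/2.

The variational formula for relative entropy gives s𝔼h(Y + θ) ≤ D + ln 𝔼e^{sh(Y)} for all s. Optimizing over s, as in the transportation lemma [16, Lemma 4.18], yields

$$|\mathbb Eh(Y+\theta)|\le\varepsilon\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;r\le\frac{\sqrt3}2\,r .$$

This proves (3) with c = 1 − √3/2.

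*2) A spurious minimum:* In Example 4, the soft and hard losses differ by at most ln 3. So, for fixed η,

$$\rho(x)/\Lambda=\tfrac12\min\{(|x_1|-|x_2|)^2,\ \Lambda x_1^2\}+O\big((x_2^2+\ln\Lambda)/\Lambda\big).$$

Observations of the third class have the form (n_1/Λ, n_2). On compact subsets of {θ_1 > 0}, dominated convergence gives R/Λ = f + O(η) + o(1) uniformly as Λ → ∞, where

$$2f(\theta)=\mathbb E(\theta_1-|n_2-\theta_2|)^2=(\theta_1-m(\theta_2))^2+1+\theta_2^2-m(\theta_2)^2$$

and m(u) = 𝔼|n_2 − u| = √(2/π)(1 + u²/2 + O(u⁴)).

Since 2/π < 1, f has a strict local minimum at (√(2/π), 0). Take a small closed disc around this point, then η small, then Λ large. The value of R at the centre is smaller than all its values on the boundary. Hence R has a local minimum inside the disc, which does not contain 0. ∎
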